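# On the Size and Frequency of Solomonoff's Prediction Errors on Martin-Löf Random Coin Tosses

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine how often a universal lower semicomputable semimeasure $M$ can be forced to mispredict a sequence that is Martin-Löf random for the fair coin. For every $M$, every $0<\varepsilon<\frac12$ and every $p<1/(1+2\varepsilon)$, there is a random sequence on which the predictions of $M$, normalised or not, differ from $\frac12$ by more than $\varepsilon$ on a set of lower density at least $p$. Lattimore and Hutter had obtained positive upper density, for some $\varepsilon>0$, when $M$ is a mixture. The constant $1/(1+2\varepsilon)$ is optimal. For every normalised $M$ it strictly exceeds the upper density of such errors on each random sequence, and without normalisation no larger constant is valid for all universal mixtures.

*Keywords:* Solomonoff induction; Martin-Löf randomness; universal semimeasures.

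## 1. Introduction

Solomonoff's predictor forecasts the next bit of a sequence by conditioning a universal lower semicomputable semimeasure $M$ on the bits already seen [11, 12]. If the bits are tosses of a fair coin, then almost surely the forecasts tend to $\frac12$, and their squared errors have a finite sum.

Many almost sure laws hold on every Martin-Löf random sequence, but this one does not. Hutter and Muchnik [6] constructed a particular universal semimeasure that fails to converge on a random sequence. Lattimore and Hutter [7] then treated all universal *mixtures*. For each mixture they found a random sequence and an $\varepsilon>0$ such that the errors larger than $\varepsilon$ have positive upper density, and they proved the same for the normalised mixture. In the positive direction, convergence holds on 2-random sequences [9]. Bauwens and Kuznetsov [2] have recently bounded the errors in a different setting, where the predicted bits are fixed by a computable pattern.

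The theorem of Lattimore and Hutter leaves the extent of the failure open. It gives no lower bound on $\varepsilon$ or on the density that is independent of the mixture. A well-chosen prior might therefore make only small errors, or make large ones only rarely.

We show that no prior does so. For every universal semimeasure and every $0<\varepsilon<\frac12$, the errors larger than $\varepsilon$ on a random sequence can have *lower* density at least any prescribed number below
$$\frac1{1+2\varepsilon}.$$
For example, every $M$ has a random sequence on which, in the long run, more than 90% of its forecasts lie outside $[0.45,0.55]$ and more than half lie outside $[0.01,0.99]$. We do not assume that $M$ is a mixture, so a negative answer to the first open question of [7] is a by-product.

We also prove that the constant cannot be improved. For the normalised predictor the upper and lower bounds match for each $M$ separately, so its worst-case error frequency does not depend on the prior. For the unnormalised predictor, $1/(1+2\varepsilon)$ is the largest constant that works for all priors.

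Section 2 fixes notation, and Section 3 states the earlier results. The main result, Theorem 4, is proved in Section 4, and its optimality in Section 5. Section 6 shows that errors of positive lower density occur only on random sequences that compute the halting problem. Section 7 gives a summary and open problems.

## 2. Notation

Background on algorithmic randomness is in [3, 8]. Appendix B lists the main symbols.

**Natural density.** Let $\mathbb N=\{1,2,\dots\}$. For $A\subseteq\mathbb N$ put $A[n]:=A\cap\{1,\dots,n\}$ and
$$\underline d(A):=\liminf_{n\to\infty}\frac{|A[n]|}n,\qquad \bar d(A):=\limsup_{n\to\infty}\frac{|A[n]|}n .$$
If these agree, their value is $d(A)$. The $j$th *$L$-block* is $\{(j-1)L+1,\dots,jL\}$.

**Strings.** Let $\mathcal B=\{0,1\}$. A string $x\in\mathcal B^*$ has length $\ell(x)$, and $\varnothing$ is the empty string. We write $x_{s:t}=x_s\cdots x_t$ and $x_{<t}=x_{1:t-1}$. The relation $x\sqsubseteq y$ means that $y$ extends $x$, with equality allowed. The Lebesgue measure is $\lambda(x)=2^{-\ell(x)}$, and $I_x:=[0.x,\,0.x+\lambda(x))$ is the dyadic interval of $x$. The *tails* of $\alpha\in\mathcal B^\infty$ are the reals
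$$r_n:=0.\alpha_{n+1}\alpha_{n+2}\cdots,\qquad\text{so that}\qquad r_{n-1}=(\alpha_n+r_n)/2 .$$

**Semimeasures.** A semimeasure is a map $\nu:\mathcal B^*\to[0,1]$ with $\nu(x)\ge\nu(x0)+\nu(x1)$. A *universal semimeasure* is a lower semicomputable semimeasure $M$ such that every lower semicomputable semimeasure $\nu$ satisfies $M\ge c_\nu\nu$ for some $c_\nu>0$. We fix computable rational approximations $M_t(x)$ that are non-decreasing in $t$ and converge to $M(x)$.

A *universal mixture* is a sum $\sum_iw_i\nu_i$ over an effective enumeration of all lower semicomputable semimeasures, with positive lower semicomputable weights of sum at most 1. Every universal mixture is a universal semimeasure.

**Predictions and errors.** For $b\in\mathcal B$ let
$$M(b|x):=\frac{M(xb)}{M(x)},\qquad M_{\rm norm}(b|x):=\frac{M(xb)}{M(x0)+M(x1)}.$$
Note that $M(b|x)\le M_{\rm norm}(b|x)$. For $P\in\{M,M_{\rm norm}\}$ the set of *$\varepsilon$-errors* on $\alpha$ is
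$$E_\varepsilon(P,\alpha):=\left\{n:\left|P(\alpha_n|\alpha_{<n})-\tfrac12\right|>\varepsilon\right\}.$$

**Martin-Löf randomness.** Put $Z(x):=M(x)/\lambda(x)$. Then $Z(x0)+Z(x1)\le2Z(x)$, and $\inf_xZ(x)>0$ by universality. By Levin's characterisation [8], $\alpha$ is Martin-Löf random for $\lambda$ (*$\lambda$-random*) if and only if $Z$ is bounded on its prefixes. We use three further known facts.

**Lemma 1.** *Let $\alpha$ be $\lambda$-random, and let $U_1,U_2,\dots\subseteq\mathcal B^\infty$ be uniformly effectively open.*

(i) *For each interval $I\subseteq[0,1]$, the density $d(\{n:r_n\in I\})$ is the length of $I$.*

(ii) *If $\sum_m\lambda(U_m)<\infty$, then $\alpha$ lies in only finitely many $U_m$.*

(iii) *If $\mathcal F$ is effectively closed, and $\alpha\in\mathcal F\cap U_m$ and $\lambda(\mathcal F\cap U_m)\le2^{-m}$ for all $m$, then $\alpha$ computes the halting problem.*

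Part (i) is the normality of random sequences, and part (ii) is Solovay's criterion [3, 8]. Part (iii) is due to Franklin and Ng [4].

## 3. Almost Sure Convergence and Its Exceptions

The following two theorems are stated for comparison. Neither is used in our proofs.

**Theorem 2** (Solomonoff [11]; see also [6, Lemma 4])**.** *Let $M$ be a universal semimeasure and $P\in\{M,M_{\rm norm}\}$. For $\lambda$-almost every $\alpha$,*
$$\sum_{n=1}^\infty\sum_{b\in\mathcal B}\left(P(b|\alpha_{<n})-\tfrac12\right)^2<\infty .$$

**Theorem 3** (Lattimore and Hutter [7, Theorems 6 and 13])**.** *Let $M$ be a universal mixture and $P\in\{M,M_{\rm norm}\}$. Some $\lambda$-random $\alpha$ and some $\varepsilon>0$ satisfy $\bar d(E_\varepsilon(P,\alpha))>0$.*

## 4. Martin-Löf Non-Convergence

Our main theorem strengthens Theorem 3 as follows.

**Theorem 4.** *Let $M$ be a universal semimeasure and $0<\delta<\frac12$. There is a $\lambda$-random $\alpha$ such that, for both $P=M$ and $P=M_{\rm norm}$ and for all $0<\varepsilon\le\frac12-\delta$,*
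$$\underline d\big(E_\varepsilon(P,\alpha)\big)\ \ge\ \frac1{1+2\varepsilon}-\delta .$$

We derive it from a description of $M$ along $\alpha$ that holds at all sufficiently late times.

**Theorem 5.** *Let $M$ be a universal semimeasure and $\eta>0$. There are a $\lambda$-random $\alpha$ and a constant $H>0$ such that for all sufficiently large $n$:*

(i) $|Z(\alpha_{1:n})/H-r_n|\le\eta$.

(ii) *If $\alpha_n=1$, then $Z(\alpha_{<n}0)/H\ge1-\eta$.*

Thus, near $\alpha$, the semimeasure $M$ resembles $H$ times Lebesgue measure restricted to the left of $\alpha$. This shape comes from Hutter and Muchnik [6], who built their universal semimeasure by giving it a large weight. The difficulty is to find the same shape in an arbitrary $M$, where anything we construct may receive only a tiny weight.

We use a recursive procedure whose task is to ensure $M(x)\ge h\lambda(x)$ while spending little mass. It sweeps through $I_x$ from left to right and uses subcalls to raise $Z$ to a level $H$. When $M$ holds noticeably more mass in an interval than the procedure has accounted for, the procedure records a surplus and skips the rest of that interval. Each skip is followed by a much longer stretch of filling. A call that returns has obtained a fixed fraction of its mass for free. These savings compound with the depth of the recursion, so some call cannot return. Such a call will produce $\alpha$.

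Compounding a small gain by recursion is an idea used by Gács [5] and by Andreev and Kumok [1]. Choosing a non-returning call whose subcalls all return follows the golden run method of Nies [10].

Fix an integer $k\ge2$ with $2/k\le\eta$, and put
$$\theta:=\frac{k^2+1/2}{k^2+1}<1 .$$

**Definition 6.** For $j\ge0$, $x\in\mathcal B^*$ and rational $h>0$, the procedure $\mathrm{Raise}_j(x,h)$ of *level* $j$ acts as follows.

If $j=0$, it *deposits* mass $h\lambda(x)$ at $x$ and returns.

If $j\ge1$, it sets $H:=2hk^2/(k^2+1)$ and a pointer $a:=0.x$, and opens its own empty *ledger*. A ledger entry is an amount attached to a string. Let $C(w)$ denote the current total of the entries at extensions of $w$. Round $i=1,2,\dots$ has four steps.

1. Call $z$ *eligible at time $t$* if
$$x\sqsubseteq z,\quad a\in I_z,\quad \ell(z)\le t,\quad \lambda(z)\le\frac{\lambda(x)}{4k^3},\quad M_t(z)>C(z)+\frac{H\lambda(z)}k .$$
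Find the least $t\ge i$ at which some string is eligible. Let $z_i$ be the shortest string eligible at that time.
2. Enter the amount $H\lambda(z_i)/k$ at $z_i$.
3. Let $y_{i,1},\dots,y_{i,k}$ be the $k$ strings of length $\ell(z_i)$ that immediately follow $z_i$ in lexicographic order. For each such $y$ in turn, call $\mathrm{Raise}_{j-1}(y,H)$ and, when it returns, enter the amount $H\lambda(y)$ at $y$.
4. Move $a$ to the right endpoint of $I_{y_{i,k}}$. Return if $\lambda(z_1)+\dots+\lambda(z_i)\ge\lambda(x)/(2k)$.

Ledger entries are only records. Mass is deposited only at level 0.

**Lemma 7.** *Every call $\mathrm{Raise}_j(x,h)$ has the following properties.*

(i) *If $j\ge1$, the strings in step 3 exist and extend $x$, and the pointer stays in $I_x$.*

(ii) *If $j\ge1$, every search in step 1 terminates.*

(iii) *Whether or not the call returns, it deposits at most $\theta^jh\lambda(x)$ in total, counting all its subcalls.*

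*Proof.* The stopping rule and the bound on $\lambda(z)$ in step 1 give
$$\sum_i\lambda(z_i)\le\frac{\lambda(x)}{2k}\left(1+\frac1{2k^2}\right),\tag{1}$$
where the sum includes any unfinished round. Round $i$ advances the pointer by at most $(k+1)\lambda(z_i)$. Since $k\ge2$, the total advance is at most $\frac34\cdot\frac98\lambda(x)<\lambda(x)$. This proves (i).

For (ii), the pointer is a dyadic rational, so the strings $z$ with $a\in I_z$ are the prefixes of one computable sequence. By universality, $M$ is bounded away from zero on them. The current ledger is finite, so $C(z)+H\lambda(z)/k$ tends to zero along them. Hence some $z$ is eligible at all large times.

Part (iii) is clear for $j=0$. For $j\ge1$, induction and (1) bound the deposits by
$$\theta^{j-1}Hk\sum_i\lambda(z_i)\le\theta^{j-1}\frac{hk^2}{k^2+1}\left(1+\frac1{2k^2}\right)\lambda(x)=\theta^jh\lambda(x).\qquad\square$$

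**Choice of depth.** For $J\in\mathbb N$, let $\nu_J(w)$ be the total mass deposited at extensions of $w$ during the run of $\mathrm{Raise}_J(\varnothing,2)$. These functions are lower semicomputable uniformly in $J$, and $\nu_J(w)\ge\nu_J(w0)+\nu_J(w1)$. By Lemma 7(iii), $\nu_J(\varnothing)\le2\theta^J$. Consequently
$$\nu:=\frac{(1-\theta)^2}2\sum_{J=1}^\infty J\nu_J$$
is a lower semicomputable semimeasure. Choose $J$ with $c_\nu(1-\theta)^2J/2\ge1$. Then
$$M(w)\ge\nu_J(w)\qquad\text{for all }w.\tag{2}$$
From now on we consider only calls that occur in the run of $\mathrm{Raise}_J(\varnothing,2)$.

**Lemma 8.** *For each such call $\mathrm{Raise}_j(x,h)$:*

(i) *If $j\ge1$, its ledger satisfies $C(w)\le M(w)$ for all $w$ at all times.*

(ii) *If it returns, then $M(x)\ge h\lambda(x)$.*

*Proof.* We use induction on $j$. For $j=0$, part (ii) follows from (2).

Let $j\ge1$. The intervals of successive ledger entries have strictly increasing right endpoints. So when an entry is made at $u$, no earlier entry sits at a prefix of $u$.

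Suppose $C\le M$ holds just before this entry. We first check that $C(u)\le M(u)$ afterwards. If $u=z_i$, this follows from eligibility. If $u=y_{i,l}$, the intervals of all earlier entries lie to the left of $I_u$. Thus $C(u)=H\lambda(u)$, which is at most $M(u)$ by (ii) at level $j-1$.

The only other values of $C$ that change are at proper prefixes $w$ of $u$. These carry no entry. Working from the longest to the shortest, we obtain
$$C(w)=C(w0)+C(w1)\le M(w0)+M(w1)\le M(w).$$
This proves (i). If the call returns, then
$$M(x)\ge C(x)=H\left(k+\frac1k\right)\sum_i\lambda(z_i)\ge H\,\frac{k^2+1}{2k^2}\,\lambda(x)=h\lambda(x).\qquad\square$$

*Proof of Theorem 5.* Since $M(\varnothing)\le1$, Lemma 8(ii) shows that $\mathrm{Raise}_J(\varnothing,2)$ does not return. Among the calls that do not return, choose one, $\mathrm{Raise}_j(x,h)$, of least level. Then $j\ge1$ and all its subcalls return. By Lemma 7(ii) it completes infinitely many rounds.

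Let $H$ be the constant of this call, and let $C_\infty$ be the limit of its ledger totals. Its pointer increases strictly to a limit $a_\infty$. Let $\alpha$ be the binary expansion of $a_\infty$ that has infinitely many ones.

Fix $n$ with $2^{-n}\le\lambda(x)/(4k^3)$, and put $w:=\alpha_{1:n}$. Then
$$0.w<a_\infty=0.w+r_n\lambda(w)\le0.w+\lambda(w).$$
So the pointer lies in $I_w$ in all late rounds. In particular $x\sqsubseteq w$. We claim that
$$C_\infty(w)\le M(w)\le C_\infty(w)+H\lambda(w)/k .\tag{3}$$
The first inequality is Lemma 8(i). If the second failed, then in every late round $i$ the string $w$ would be eligible at time $i$. This would give $\lambda(z_i)\ge\lambda(w)$ for all large $i$, contrary to (1).

It remains to estimate $C_\infty(w)$. Put
$$F:=\sum_{i,l\,:\,w\sqsubseteq y_{i,l}}\lambda(y_{i,l}),\qquad G:=\sum_{i\,:\,w\sqsubseteq z_i}\lambda(z_i),$$
so that $C_\infty(w)=H(F+G/k)$.

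The interval of every entry ends strictly before $a_\infty$. Hence no entry sits at a prefix of $w$, and each entry interval that meets $I_w$ is contained in $[0.w,a_\infty)$. The intervals $I_{y_{i,l}}$ are pairwise disjoint, and together with the intervals $I_{z_i}$ they cover $[0.x,a_\infty)$. Finally, if $z_i$ extends $w$, then so do $y_{i,1},\dots,y_{i,k}$, because their intervals lie between $I_{z_i}$ and $a_\infty$. These observations give
$$F\le r_n\lambda(w)\le F+G,\qquad G\le F/k\le\lambda(w)/k .\tag{4}$$
By (3) and (4),
$$r_n-\frac1k\le\frac{Z(w)}H\le r_n+\frac1{k^2}+\frac1k .$$
This proves (i). It also shows that $Z$ is bounded along $\alpha$, so $\alpha$ is $\lambda$-random.

If $\alpha_{n+1}=1$, then $I_{w0}\subseteq[0.w,a_\infty)$. The intervals $I_{y_{i,l}}$ inside $I_{w0}$ therefore cover it up to a set of measure at most $G\le2\lambda(w0)/k$. Hence
$$M(w0)\ge C_\infty(w0)\ge H(1-2/k)\lambda(w0),$$
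which proves (ii). $\square$

*Proof of Theorem 4.* Apply Theorem 5 with $\eta:=\delta^2/4$. Let $0<\varepsilon\le\frac12-\delta$. Consider a large $n$ for which $s:=r_{n-1}$ satisfies
$$\frac\delta2\le s<\frac{1-\eta}{1+2\varepsilon}.\tag{5}$$

If $\alpha_n=0$, then $r_n=2s$ and
$$P(\alpha_n|\alpha_{<n})\ge\frac{Z(\alpha_{1:n})}{2Z(\alpha_{<n})}\overset{(a)}\ge\frac{2s-\eta}{2s+2\eta}\overset{(b)}\ge1-\frac{3\eta}\delta>1-\delta\ge\frac12+\varepsilon .$$
Here (a) is Theorem 5(i) at $n$ and $n-1$, and (b) uses the lower bound in (5).

If $\alpha_n=1$, then $r_n=2s-1$ and
$$P(\alpha_n|\alpha_{<n})\le\frac{Z(\alpha_{1:n})}{Z(\alpha_{1:n})+Z(\alpha_{<n}0)}\overset{(c)}\le\frac{r_n+\eta}{r_n+1}=1-\frac{1-\eta}{2s}\overset{(d)}<\frac12-\varepsilon .$$
Here (c) uses both parts of Theorem 5, and (d) uses the upper bound in (5).

In either case $n\in E_\varepsilon(P,\alpha)$. By Lemma 1(i), the set of $n$ satisfying (5) has density
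$$\frac{1-\eta}{1+2\varepsilon}-\frac\delta2\ge\frac1{1+2\varepsilon}-\delta.\qquad\square$$

## 5. Optimality of the Error Frequency

The next theorem limits the errors on every random sequence. Its bounds depend neither on $M$ nor on the randomness deficiency of the sequence.

**Theorem 9.** *Let $M$ be a universal semimeasure, let $\alpha$ be $\lambda$-random, and let $0<\varepsilon<\frac12$. Then*
$$\bar d\big(E_\varepsilon(M_{\rm norm},\alpha)\big)<\frac1{1+2\varepsilon},\qquad \bar d\big(E_\varepsilon(M,\alpha)\big)<1-\varepsilon .$$

So for $M_{\rm norm}$ the supremum of the error density over random sequences is exactly $1/(1+2\varepsilon)$, and no random sequence attains it. This also determines how fast the sum in Theorem 2 can grow for the normalised predictor.

**Corollary 10.** *For every universal semimeasure $M$,*
$$\sup_{\alpha\ \lambda\text{-random}}\ \limsup_{n\to\infty}\ \frac1n\sum_{t=1}^n\sum_{b\in\mathcal B}\left(M_{\rm norm}(b|\alpha_{<t})-\tfrac12\right)^2=1-\ln2 .$$
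*The same holds with $\liminf$ in place of $\limsup$.*

*Proof.* The average equals
$$\int_0^{1/2}4\varepsilon\,\frac{|E_\varepsilon(M_{\rm norm},\alpha)[n]|}n\,d\varepsilon .$$
By Theorem 9 and the reverse Fatou lemma, its $\limsup$ is at most $\int_0^{1/2}4\varepsilon/(1+2\varepsilon)\,d\varepsilon=1-\ln2$. By Fatou's lemma, the sequences of Theorem 4 bring its $\liminf$ arbitrarily close to this value as $\delta\to0$. $\square$

To prove Theorem 9, define the lower semicomputable functions
$$Z^+(x):=\max\{Z(x),Z(x0),Z(x1)\},\qquad Z^-(x):=\min\{Z(x0),Z(x1)\}.$$
An error at $x$ makes $Z^-(x)$ noticeably smaller than $Z^+(x)$. From the child with the smaller value, only a limited fraction of continuations can return to the prevailing level of $Z^+$ many times. The continuations that do so can be enumerated, and the actual continuation of $\alpha$ is usually among them. Randomness limits how often this can happen. The three auxiliary lemmas needed for this argument are in Appendix A.

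**Lemma 11.** *Let $M$ be a universal semimeasure, let $\alpha$ be $\lambda$-random, and let $0<\tau<1$. The set*
$$A:=\{n:Z^-(\alpha_{<n})\le\tau Z^+(\alpha_{<n})\}$$
*satisfies $\bar d(A)<(1+\tau)/2$.*

*Proof.* We first prove the non-strict inequality, for which we may assume that $\tau$ is rational. Fix a rational $\eta>0$ and an $N\in\mathbb N$ with $2^{-N}\le\eta$.

*Step 1: levels.* For an integer $g$, call $x$ *$g$-high* if $Z^+(x)>(1+\eta)^g$. Let $g_n$ be the largest $g$ for which $\alpha_{<n}$ is $g$-high. Since $Z\le Z^+\le2Z$, and $Z$ is bounded above and away from zero along $\alpha$, the $g_n$ lie in a finite set $\Gamma$.

Let $\hat g_L(n)$ be the maximum of $g_i$ over the $L$-block containing $n$. Choose an infinite $T\subseteq\mathbb N$ along which $|A[n]|/n$ tends to $\bar d(A)$. Apply Lemma 15 with $\beta=\eta/N$ to obtain an infinite $T'\subseteq T$ and a power of two $k$.

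*Step 2: a test.* Put $m:=(N+1)k$ and $p:=(1+\tau)/2+\eta$. The sets
$$W_g(x):=\{y\in\mathcal B^m:\text{at least $N$ of the strings }xy_{1:1},\dots,xy_{1:m}\text{ are $g$-high}\}$$
are uniformly recursively enumerable. Let $V_g(x)$ consist of the first $\lfloor p2^m\rfloor$ elements enumerated into $W_g(x)$, or of all of them if there are fewer.

Choose a power of two $L\ge\max\{k,m/\eta\}$ that is large enough for Lemma 16, applied to the sets $V_g(x)$ with $g\in\Gamma$. We use the terms *hit*, *core* and *crowded* from that lemma.

*Step 3: most elements of $A$ are hits.* Call $n$ *settled* if it lies in the core of its $L$-block and
$$\hat g_k(n+lk)=\hat g_L(n+lk)\qquad\text{for }l=1,\dots,N.$$
Along $T'$, the unsettled positions have upper frequency at most $m/L+N\beta\le2\eta$.

Let $n\in A$ be settled, and put $x:=\alpha_{<n}$ and $g:=\hat g_L(n)$. Each of the $N$ $k$-blocks following that of $n$ contains a position $i$ with $g_i=g$, and these positions lie strictly between $n$ and $n+m$. Therefore $\alpha_{n:n+m-1}\in W_g(x)$.

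Since $n\in A$ and $g_n\le g$, some bit $b$ satisfies $Z(xb)\le\tau(1+\eta)^{g+1}$. Apply Lemma 14 with $u=xb$ and $q=(1+\eta)^g$. Among the strings in $\mathcal B^m$ that begin with $b$, the fraction in $W_g(x)$ is at most $\tau(1+\eta)+\eta$. Hence
$$2^{-m}|W_g(x)|\le\frac{1+\tau(1+\eta)+\eta}2\le p .$$
It follows that $V_g(x)=W_g(x)$, so $n$ is a $g$-hit for $\alpha$.

*Step 4: counting.* The value $\hat g_L$ is constant on each $L$-block. So an uncrowded block contains at most $(p+\eta)L$ settled elements of $A$. The crowded blocks have upper density at most $2\eta$ by Lemma 16. Counting along $T'$ gives
$$\bar d(A)\le2\eta+2\eta+(p+\eta)=\frac{1+\tau}2+6\eta .$$
Letting $\eta\to0$ proves the non-strict inequality, for every universal semimeasure.

*Step 5: strictness.* Take a rational $c>0$ with $Z\ge2c$ everywhere. Then $M-c\lambda$ is a lower semicomputable semimeasure, and it is universal because it is at least $M/2$. Let $R$ bound $Z^+$ along $\alpha$. For $n\in A$ and $x=\alpha_{<n}$,
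$$Z^-(x)-c\le\tau\big(Z^+(x)-c\big)-(1-\tau)c\le\tau'\big(Z^+(x)-c\big),$$
where $\tau':=\max\{\tau/2,\ \tau-(1-\tau)c/R\}<\tau$. The non-strict inequality for $M-c\lambda$ now gives $\bar d(A)\le(1+\tau')/2<(1+\tau)/2$. $\square$

*Proof of Theorem 9.* Put $x:=\alpha_{<n}$. If $n\in E_\varepsilon(M_{\rm norm},\alpha)$, the smaller of $Z(x0)$ and $Z(x1)$ is less than a fraction $\frac12-\varepsilon$ of their sum. Thus
$$Z^-(x)\le\frac{1-2\varepsilon}{1+2\varepsilon}\,Z^+(x).\tag{6}$$
Lemma 11 with $\tau=(1-2\varepsilon)/(1+2\varepsilon)$ gives the first bound.

Now let $n\in E_\varepsilon(M,\alpha)$. If $M(\alpha_n|x)>\frac12+\varepsilon$, then $n$ is also an $\varepsilon$-error of $M_{\rm norm}$, and (6) holds. Otherwise $Z(x\alpha_n)<(1-2\varepsilon)Z(x)$. In both cases
$$Z^-(x)\le(1-2\varepsilon)Z^+(x).\tag{7}$$
Lemma 11 with $\tau=1-2\varepsilon$ gives the second bound. $\square$

For an individual unnormalised $M$, Theorems 4 and 9 place the worst-case density between $1/(1+2\varepsilon)$ and $1-\varepsilon$. Suitable mixtures approach the lower value, so the constant in Theorem 4 cannot be raised for $P=M$ either.

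**Proposition 12.** *For each $\delta>0$ there is a universal mixture $M'$ such that, for all $\lambda$-random $\alpha$ and all $0<\varepsilon<\frac12$,*
$$\bar d\big(E_\varepsilon(M',\alpha)\big)\le\frac1{1+2\varepsilon}+\delta .$$

*Proof.* Take a universal mixture $M$ and an integer $k\ge\max\{2,4/\delta\}$. Define
$$\widetilde M(x):=\sum_{y\in\mathcal B^l}M(xy),$$
where $0\le l<k$ is such that $k$ divides $\ell(x)+l$. This is a lower semicomputable semimeasure with $\widetilde M\le M$. It satisfies $\widetilde M(x)=\widetilde M(x0)+\widetilde M(x1)$ whenever $k\nmid\ell(x)$.

Put $\gamma:=2^{-k^2}/k$ and $M':=(1-\gamma)\widetilde M+\gamma M$. Since $\widetilde M$ occurs in the enumeration defining $M$, the semimeasure $M'$ is a universal mixture. Also $M'\ge\widetilde M$.

Let
$$D_j:=\log_2\frac{M(\alpha_{1:(j-1)k})}{M(\alpha_{1:jk})}\ge0 .$$
If $x$ is a prefix of $\alpha$ with $(j-1)k<\ell(x)<jk$, then
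$$1-M'(0|x)-M'(1|x)\le\frac{\gamma M(x)}{\widetilde M(x)}\le\gamma2^{D_j}.$$
Because $M\ge c_\lambda\lambda$, we have $\sum_{j\le J}D_j\le Jk+O(1)$. So the indices $j$ with $D_j>k^2$ have upper density at most $1/k$. The multiples of $k$ have density $1/k$. Hence, outside a set of $n$ of upper density at most $2/k$,
$$0\le M'_{\rm norm}(\alpha_n|\alpha_{<n})-M'(\alpha_n|\alpha_{<n})\le1-M'(0|\alpha_{<n})-M'(1|\alpha_{<n})\le\frac1k .$$
For $\varepsilon>1/k$, Theorem 9 applied to $M'$ and $\varepsilon-1/k$ gives
$$\bar d\big(E_\varepsilon(M',\alpha)\big)\le\frac1{1+2\varepsilon-2/k}+\frac2k\le\frac1{1+2\varepsilon}+\frac4k .$$
For $\varepsilon\le1/k$ the last expression exceeds 1, and there is nothing to prove. $\square$

## 6. Errors on Turing Incomplete Sequences

Theorem 4 cannot be extended to any notion of randomness that excludes the sequences computing the halting problem. This applies to difference randomness [4] and to weak 2-randomness [3].

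**Proposition 13.** *Let $M$ be a universal semimeasure, $P\in\{M,M_{\rm norm}\}$ and $0<\varepsilon<\frac12$. If $\alpha$ is $\lambda$-random and $\underline d(E_\varepsilon(P,\alpha))>0$, then $\alpha$ computes the halting problem.*

*Proof.* Put $\Delta:=Z^+-Z^-$ and
$$S_n^\pm(\omega):=\frac1n\sum_{i=1}^nZ^\pm(\omega_{<i}).$$
By (6) and (7), $\Delta(\alpha_{<n})\ge2\varepsilon\inf Z$ at every $\varepsilon$-error $n$. So there is a rational $\eta>0$ with $S_n^+(\alpha)-S_n^-(\alpha)\ge2\eta$ for all large $n$.

Let $s:=\limsup_nS_n^-(\alpha)$, and choose a rational $q\in(s,s+\eta)$. For suitable integers $R$ and $n_0$, the sequence $\alpha$ belongs to the effectively closed set
$$\mathcal F:=\{\omega:\ Z^+(\omega_{<n})\le R\text{ for all }n,\ \text{ and }S_n^-(\omega)\le q\text{ for all }n\ge n_0\}.$$
Since $\limsup_nS_n^+(\alpha)\ge s+2\eta>q+\eta$, it also belongs to each of the uniformly effectively open sets
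$$U_m:=\{\omega:S_n^+(\omega)>q+\eta\text{ for some }n\ge m\}.$$
If $m\ge n_0$ and $\omega\in\mathcal F\cap U_m$, the Cauchy–Schwarz inequality gives $\sum_i\Delta(\omega_{<i})^2>\eta^2m$.

To bound the measure of this set, let $X(x):=R-\min\{Z(x),R\}$. Under $\lambda$, the process $X_i:=X(\omega_{1:i})$ is a submartingale with values in $[0,R]$. Hence $\mathbf E(X_i-X_{i-1})^2\le\mathbf EX_i^2-\mathbf EX_{i-1}^2$, and so
$$Q(\omega):=2\sum_{i=1}^\infty\sum_{b\in\mathcal B}\big(X(\omega_{<i}b)-X(\omega_{<i})\big)^2$$
has expectation at most $4R^2$.

Now $\Delta(x)\le|Z(x0)-Z(x)|+|Z(x1)-Z(x)|$, so on $\mathcal F$ we have $\sum_i\Delta(\omega_{<i})^2\le Q(\omega)$. Markov's inequality gives $\lambda(\mathcal F\cap U_m)\le4R^2/(\eta^2m)$ for $m\ge n_0$. Lemma 1(iii) applies to a computable subsequence of the $U_m$. $\square$

## 7. Summary

For every universal semimeasure $M$ and every $0<\varepsilon<\frac12$,
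$$\sup_{\alpha\ \lambda\text{-random}}\underline d\big(E_\varepsilon(M_{\rm norm},\alpha)\big)=\sup_{\alpha\ \lambda\text{-random}}\bar d\big(E_\varepsilon(M_{\rm norm},\alpha)\big)=\frac1{1+2\varepsilon}.$$
For the unnormalised predictor both suprema lie in $[1/(1+2\varepsilon),\,1-\varepsilon]$, and their infimum over universal mixtures is $1/(1+2\varepsilon)$. Every random sequence on which the $\varepsilon$-errors have positive lower density computes the halting problem.

**Open Problems.**

1. Which values in $[1/(1+2\varepsilon),\,1-\varepsilon]$ occur as the worst-case density of an unnormalised universal semimeasure?
2. Proposition 13 concerns only lower density. How large can the upper density of $\varepsilon$-errors be on a weakly 2-random sequence?
3. What replaces $1/(1+2\varepsilon)$ for biased coins and for larger alphabets?

## References

[1] M. Andreev and A. Kumok. The sum $2^{KA(x)-KP(x)}$ over all prefixes $x$ of some binary sequence can be infinite. arXiv:1401.1467, 2014.

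[2] B. Bauwens and G. Kuznetsov. Solomonoff induction of selected bits and online classification. arXiv:2610.18632, 2026.

[3] R. Downey and D. Hirschfeldt. *Algorithmic Randomness and Complexity*. Springer, 2010.

[4] J. Franklin and K. M. Ng. Difference randomness. *Proceedings of the American Mathematical Society*, 139(1):345–360, 2011.

[5] P. Gács. On the relation between descriptional complexity and algorithmic probability. *Theoretical Computer Science*, 22:71–93, 1983.

[6] M. Hutter and A. Muchnik. On semimeasures predicting Martin-Löf random sequences. *Theoretical Computer Science*, 382(3):247–261, 2007.

[7] T. Lattimore and M. Hutter. On Martin-Löf (non-)convergence of Solomonoff's universal mixture. *Theoretical Computer Science*, 588:2–15, 2015. Theorem numbers refer to the version of April 14, 2014.

[8] M. Li and P. Vitányi. *An Introduction to Kolmogorov Complexity and Its Applications*. Springer, 3rd edition, 2008.

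[9] K. Miyabe. An optimal superfarthingale and its convergence over a computable topological space. In *Solomonoff Memorial*, Lecture Notes in Computer Science. Springer, 2011.

[10] A. Nies. Lowness properties and randomness. *Advances in Mathematics*, 197(1):274–305, 2005.

[11] R. Solomonoff. Complexity-based induction systems: Comparisons and convergence theorems. *IEEE Transactions on Information Theory*, 24(4):422–432, 1978.

[12] A. Zvonkin and L. Levin. The complexity of finite objects and the development of the concepts of information and randomness by means of the theory of algorithms. *Russian Mathematical Surveys*, 25(6):83–124, 1970.

## Appendix A. Technical Results

**Lemma 14.** *Let $u\in\mathcal B^*$, $q>0$ and $N\in\mathbb N$. Extend $u$ to an infinite sequence $\omega$ by fair coin tosses. The probability that at least $N$ strings $v$ with $u\sqsubseteq v\sqsubseteq\omega$ satisfy $Z^+(v)>q$ is at most $Z(u)/q+2^{-N}$.*

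*Proof.* Call an extension $v$ of $u$ *marked* if $Z^+(v)>q$, and *large* if $Z(v)>q$. The minimal large strings form a prefix-free set, so their total $M$-mass is at most $M(u)$. Hence $\omega$ passes through a large string with probability at most $Z(u)/q$.

A marked string that is not large has a large child, and the next toss selects that child with probability $\frac12$. So the probability of passing through $N$ marked strings and no large string is at most $2^{-N}$. $\square$

**Lemma 15.** *Let $(g_n)$ be a bounded sequence of integers, and let $\hat g_L(n)$ be its maximum over the $L$-block containing $n$. Let $T\subseteq\mathbb N$ be infinite and $\beta>0$. There are an infinite $T'\subseteq T$ and a power of two $k$ such that, for every power of two $L\ge k$,*
$$\limsup_{n\in T'}\frac{|\{i\le n:\hat g_k(i)\ne\hat g_L(i)\}|}n\le\beta .$$

*Proof.* By a diagonal argument, choose $T'$ so that
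$$e_L:=\lim_{n\in T'}\frac1n\sum_{i\le n}\hat g_L(i)$$
exists for every power of two $L$. These limits are bounded and non-decreasing in $L$. Choose $k$ with $e_k\ge\sup_Le_L-\beta$. For $L\ge k$, the difference $\hat g_L-\hat g_k$ takes non-negative integer values, and its average along $T'$ tends to $e_L-e_k\le\beta$. $\square$

**Lemma 16.** *Let $\Gamma$ be finite, $m\in\mathbb N$, and let $p,\eta>0$ be rational. Let the sets $V_g(x)\subseteq\mathcal B^m$ be recursively enumerable uniformly in $g\in\Gamma$ and $x\in\mathcal B^*$, with $|V_g(x)|\le p2^m$. Use the following terms.*

- *A position $n$ is a **$g$-hit** for $\omega$ if $\omega_{n:n+m-1}\in V_g(\omega_{<n})$.*
- *The **core** of an $L$-block consists of its first $L-m$ positions.*
- *An $L$-block is **crowded** for $\omega$ if, for some $g\in\Gamma$, its core contains more than $(p+\eta)L$ $g$-hits.*

*For all sufficiently large $L$ and every $\lambda$-random $\alpha$, the indices of the $L$-blocks that are crowded for $\alpha$ have upper density at most $2\eta$.*

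*Proof.* Sample $\omega$ from $\lambda$, condition on the bits preceding a given block, and fix $g$. For $n$ in the core, let $\xi_n$ be the indicator that $n$ is a $g$-hit, minus $2^{-m}|V_g(\omega_{<n})|$. Then $|\xi_n|\le1$, $\mathbf E[\xi_n\mid\omega_{<n}]=0$, and $\xi_n$ is determined by $\omega_{<n+m}$.

Thus $\mathbf E[\xi_n\xi_{n'}]=0$ whenever $|n-n'|\ge m$, and the sum of the $\xi_n$ over the core has second moment at most $2mL$. By Chebyshev's inequality and a union bound over $g$, the block is crowded with conditional probability at most $2m|\Gamma|/(\eta^2L)$. This is at most $\eta$ for large $L$.

Let $Y_J$ be the number of crowded blocks among the first $J$. Whether the $j$th block is crowded depends only on $\omega_{1:jL}$, so $\mathbf E\,2^{Y_J}\le(1+\eta)^J$. Therefore
$$\lambda(Y_J>2\eta J)\le\left(\frac{1+\eta}{4^\eta}\right)^J .$$
These bounds are summable because $4^\eta>1+\eta$. The sets $\{Y_J>2\eta J\}$ are uniformly effectively open. By Lemma 1(ii), $Y_J(\alpha)\le2\eta J$ for all large $J$. $\square$

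## Appendix B. Table of Notation

| Symbol | Meaning |
|---|---|
| $\underline d(A),\ \bar d(A)$ | lower and upper density of $A$ |
| $\varnothing$ | empty string |
| $\lambda,\ I_x$ | Lebesgue measure, dyadic interval of $x$ |
| $r_n$ | the tail $0.\alpha_{n+1}\alpha_{n+2}\cdots$ |
| $M,\ M_t,\ M_{\rm norm}$ | universal semimeasure, its approximation, its normalisation |
| $E_\varepsilon(P,\alpha)$ | times at which $P$ errs by more than $\varepsilon$ on $\alpha$ |
| $Z(x)$ | $M(x)/\lambda(x)$ |
| $Z^+(x)$ | largest of $Z(x),Z(x0),Z(x1)$ |
| $Z^-(x)$ | smaller of $Z(x0),Z(x1)$ |
| $C(w)$ | total of a call's ledger entries at extensions of $w$ |
| $\hat g_L(n)$ | maximum of $g_i$ over the $L$-block containing $n$ |
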